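# INVERSE STABILITY ANALYSIS OF TWO STAGE STOCHASTIC LINEAR PROGRAMS WITH RANDOM RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Römisch and Xu bound the change in the solutions of stochastic generalized equations by a pseudometric on probability measures. We determine what this pseudometric detects for two stage linear programs with complete fixed recourse in which only the right-hand side is random. The measures are supported on a fixed compact set which has interior points and lies in the interior of the set of feasible tenders. We show that the pseudometric vanishes exactly when two measures have equal marginals on a canonical finite family of subspaces. For an $r\times m$ recourse matrix, it is a metric if and only if the dual feasible polytope is not a signed Minkowski sum of its faces of dimension less than $r$. The Kantorovich distance between each pair of these marginals is bounded by a multiple of the power $1/\kappa$ of the pseudometric, and we identify the optimal $\kappa$. In the metric case $\kappa$ is a rational number between $r$ and $m-1$. For each $r\ge3$, every rational number $\kappa\ge r+1$ occurs.

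**Key words.** Stochastic generalized equations, two stage stochastic programs, probability metrics, inverse stability, scenario reduction, Minkowski sums

**AMS subject classifications.** 90C15, 90C31, 52B45, 60E10.

## 1. Introduction

This paper is concerned with the stochastic generalized equations

$$0\in\mathbb E_P[\Gamma(x,\xi)]+\mathcal N_X(x),\qquad \Gamma(x,\xi):=c-T^\top\partial v(\xi-Tx),\tag{1.1}$$

which characterize the minimizers of $c^\top x+\mathbb E_P[v(\xi-Tx)]$ over a compact convex set $X\subset\mathbb R^n$. Here $P$ belongs to the set $\mathscr P(\Xi)$ of Borel probability measures on $\Xi\subset\mathbb R^r$, the expectation in (1.1) is Aumann's integral, and

$$v(z):=\min\{q^\top y:Wy=z,\ y\ge0\}=\max_{\pi\in D}\pi^\top z,\qquad D:=\{\pi:W^\top\pi\le q\}.\tag{1.2}$$

The matrices $T$ and $W=(w_1,\dots,w_m)\in\mathbb R^{r\times m}$ and the vector $q$ are deterministic. The vectors $Tx$, $x\in X$, are called tenders.

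Let $Q$ be a second probability measure. Liu, Römisch and Xu [12] estimate the effect of replacing $P$ by $Q$ in terms of

$$\mathscr D(Q,P):=\sup_{x\in X}\mathbb D\big(\mathbb E_Q[\Gamma(x,\xi)],\mathbb E_P[\Gamma(x,\xi)]\big),\qquad \mathscr H(Q,P):=\max\{\mathscr D(Q,P),\mathscr D(P,Q)\},$$

where $\mathbb D(A,B):=\sup_{y\in A}d(y,B)$. The counterpart for optimal values is

$$\mathscr V(Q,P):=\sup_{x\in X}\big|\mathbb E_Q[v(\xi-Tx)]-\mathbb E_P[v(\xi-Tx)]\big|.$$

This is the minimal information distance of Rachev and Römisch [13], on which Henrion and Römisch [6] base scenario generation.

It is noted in [12] that $\mathscr D$ and $\mathscr H$ are not metrics in general, and section 4.2 of that paper looks for an upper bound on $\mathscr D$ by a Fortet–Mourier metric. Recent work, such as that of Le [11] and of Tian and Royset [14], also passes from closeness of measures to closeness of expected set-valued mappings. We ask about the opposite direction. (a) Which measures does $\mathscr D$ fail to distinguish, and when is $\mathscr H$ a metric after all? (b) How close must $Q$ be to $P$ if $\mathscr D(Q,P)$ is small? The answers tell us which features of a distribution a problem-based approximation may discard.

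Some special cases of (a) are known. Under simple recourse only the coordinate marginals matter [16]. Gorin and Koldobskii [4] studied potentials generated by norms; their results imply that $z\mapsto\mathbb E_P\|\xi-z\|_\infty$ determines $P$ precisely when $r$ is odd. For the Euclidean norm, uniqueness of $P$ given the gradient of the potential was shown by Koltchinskii [8], and Konen [9] gave an inversion formula. As to (b), Vayer and Gribonval [15] bound Wasserstein distances by powers of kernel distances, using kernels with positive Fourier transform. The Fourier transform of a recourse function, in contrast, can have both poles and real zeros, and it can be concentrated on subspaces.

We answer both questions for every bounded $D$ which is not a singleton, provided that $\Xi$ is compact, has interior points and lies in $\operatorname{int}TX$. Some covering condition of this kind is needed for $\mathscr H$ to be a metric (Remark 3.6). We do not treat random $T$ or $q$.

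The proofs attach a rational function to $v$. The construction is the classical Laplace transform of polyhedral cones [1], and up to normalization the function is the reduced canonical form of $D$ studied by Baumbach, Freyer, Weigert and Winter [2]. Decompositions of piecewise linear functions into functions of fewer variables were investigated by Koutschan, Ponomarchuk and Schicho [10]. What we add is the description of the information retained by $\mathscr D$, the sharp inverse estimates, and the analysis of their exponents.

Section 2 collects the tools, and section 3 contains the main theorem and its consequences. Section 4 treats particular recourse structures. Section 5 examines which exponents occur.

Our notation is as follows. For a polytope $F$, $\sigma_F$ is its support function and $F^w$ is the face on which $\langle w,\cdot\rangle$ is maximal. For a subspace $L$, $\Pi_L$ is the orthogonal projection, and the *marginal* $\mu_L$ of a measure $\mu$ is its image under $\Pi_L$. Integrable functions are identified with measures, so $f_L(y)=\int_{L^\perp}f(y+y')\,dy'$. The Kantorovich metric $\zeta_1(P,Q)$ is the supremum of $\int g\,d(Q-P)$ over 1-Lipschitz functions $g$. On a bounded set it is equivalent to every Fortet–Mourier metric. The letter $C$ denotes positive constants which depend on the fixed data, and $A\asymp B$ means $A/C\le B\le CA$. A *form* is a real homogeneous polynomial.

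## 2. Preliminary results

In this section $L$ is a Euclidean space of dimension $k\ge1$, and $\mathcal S(L)$ is the linear span of the support functions of polytopes in $L$. A polynomial $a$ on $L$ defines a differential operator $a(\partial)$, with $\langle w,t\rangle$ corresponding to the directional derivative $\partial_w$. These operators act in the sense of distributions.

### 2.1. The symbol of a piecewise linear function

Each $\varphi\in\mathcal S(L)$ is linear on the cones of some complete fan of pointed polyhedral cones.

**LEMMA 2.1.** *Let the nonzero vectors $w_1,\dots,w_m$ include a generator of every ray of such a fan, and let $b(t):=\prod_j\langle w_j,t\rangle$. Then*

$$b(\partial)\varphi=a(\partial)\delta_0,\tag{2.1}$$

*where $a$ is zero or a form of degree $m-k-1$.*

*Proof.* Note that $m\ge k+1\ge2$. Let $z\ne0$. The smallest cone of the fan containing $z$ contains some $w_j$. All cones containing $z$ then contain $w_j$, and they cover a neighborhood of $z$. Since $\varphi$ is Lipschitz, $\partial_{w_j}\varphi$ equals the constant $\varphi(w_j)$ near $z$, and any further derivative annihilates it. Thus $b(\partial)\varphi$ is supported at the origin and is a finite combination of derivatives of $\delta_0$. It is homogeneous of degree $1-m$, whereas $\partial^\gamma\delta_0$ is homogeneous of degree $-k-|\gamma|$. ∎

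We call $\rho_\varphi:=a/b$ the *symbol* of $\varphi$. If $b'(\partial)\varphi=a'(\partial)\delta_0$ for other polynomials, then $ab'=a'b$. Hence the symbol can be computed from any such identity with $b'\neq0$, and it depends linearly on $\varphi$.

The symbol of $v=\sigma_D$ is explicit. Let $D$ be bounded with nonempty interior. Select one defining column of $W$ for each facet, and triangulate the normal fan of $D$ without adding rays. If $\mathfrak B$ is the resulting family of optimal bases and $\ell_j(t):=\langle w_j,t\rangle$, then

$$\rho_v(t)=\sum_{B\in\mathfrak B}\frac{|\det W_B|}{\prod_{j\in B}\ell_j(t)}\sum_{j\in B}\frac{q_j}{\ell_j(t)}.\tag{2.2}$$

Indeed, in the coordinates $y=W_B^{-1}z$ we have $v=\sum_{j\in B}q_jy_j$ on $\{y\ge0\}$, and $\partial_{w_j}\prod_{i\in B}\partial_{w_i}$ maps $y_j\mathbf 1_{\{y\ge0\}}$ to $|\det W_B|\,\delta_0$.

### 2.2. Decomposition along faces

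For $w\ne0$ let

$$\Lambda_w\varphi(z):=\lim_{s\to\infty}\big(\varphi(z+sw)-s\varphi(w)\big).$$

The limit is locally uniform, $\Lambda_w$ is linear on $\mathcal S(L)$, and $\Lambda_w\sigma_F=\sigma_{F^w}$.

**LEMMA 2.2.** *In the setting of Lemma 2.1 the following are equivalent:*

*(a) $\rho_\varphi=0$;*

*(b) $(I-\Lambda_{w_1})\cdots(I-\Lambda_{w_m})\varphi=0$;*

*(c) $\varphi$ is a linear combination of support functions of polytopes of dimension less than $k$.*

*Proof.* Suppose that $\psi\in\mathcal S(L)$ and $\partial_{w_1}\cdots\partial_{w_j}\psi=0$. If $j\ge2$, then $g:=\partial_{w_1}\cdots\partial_{w_{j-1}}\psi$ is invariant under translations along $w_j$. Passing to the limit in the definition of $\Lambda_{w_j}$ gives $\partial_{w_1}\cdots\partial_{w_{j-1}}\Lambda_{w_j}\psi=g$, so

$$\partial_{w_1}\cdots\partial_{w_{j-1}}(I-\Lambda_{w_j})\psi=0.$$

If $j=1$, then $\psi$ is invariant along $w_1$ and $\psi(w_1)=\psi(0)=0$, so $(I-\Lambda_{w_1})\psi=0$. Descending from $j=m$ shows that (a) implies (b).

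Expanding the product in (b) gives (c), because every face $F^w$ has dimension less than $k$. Finally, if $F$ lies in a hyperplane with normal $w$, then $\partial_w^2\sigma_F=0$. Thus (c) implies (a). ∎

**PROPOSITION 2.3.** *Let $D\subset\mathbb R^r$ be a polytope with more than one point. Then*

$$\sigma_D=\ell+\sum_{L\in\mathcal L}v_L\circ\Pi_L,\tag{2.3}$$

*where $\ell$ is linear, $\mathcal L$ is a nonempty finite family of nonzero subspaces none of which contains another, and each $v_L\in\mathcal S(L)$ has a nonzero symbol. The subspaces can be chosen among the direction spaces of the faces of $D$.*

*Proof.* Up to a linear function, the support function of a face with direction space $L$ is an element of $\mathcal S(L)$ composed with $\Pi_L$. We maintain a representation of $\sigma_D$ as a linear function plus a linear combination of support functions of faces, starting with $\sigma_D$ itself.

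For $k=r,r-1,\dots,1$ in turn, group the $k$-dimensional faces in the representation by their direction spaces. If the sum of a group has symbol zero on its space, use Lemma 2.2(b) to replace it by a combination of support functions of faces of smaller dimension. At the end every remaining group has a nonzero symbol.

Let $\mathcal L$ consist of the maximal remaining spaces, and add each other group to a maximal one containing it. By Lemma 2.2 this does not change the symbol of the latter. The family is nonempty because $\sigma_D$ is not linear. ∎

### 2.3. The exponent of a symbol

For a nonzero polynomial $a$ on $L$, let

$$\tilde a(t):=\max\{|a(t+s)|:s\in L,\ \|s\|\le1\}.$$

For polynomials of bounded degree,

$$\tilde a(t)\asymp\sum_\gamma|\partial^\gamma a(t)|,\qquad \widetilde{ab}(t)\asymp\tilde a(t)\,\tilde b(t).\tag{2.4}$$

At $t=0$ both relations follow from compactness of the unit sphere in a finite dimensional space, and for other $t$ they follow by translation. In particular $\tilde a$ is equivalent to Hörmander's weight function [7]. We write $\operatorname{ord}_\theta a$ for the order of vanishing of $a$ at a real point $\theta$.

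**LEMMA 2.4.** *Let $\rho=a/b$, where $a,b$ are nonzero forms and $\deg b-\deg a=k+1$. There is a rational number $\kappa$, depending only on $\rho$, such that*

$$\min_{\|t\|=\lambda}\frac{\tilde a(t)}{\tilde b(t)}\asymp\lambda^{-\kappa-1},\qquad\lambda\ge1.\tag{2.5}$$

*Moreover,*

$$k\le k+\max_{\theta\ne0}(\operatorname{ord}_\theta a-\operatorname{ord}_\theta b)\le\kappa\le k+\max_{\theta\ne0}\operatorname{ord}_\theta a.\tag{2.6}$$

*Proof.* The left side of (2.5) is a positive continuous semialgebraic function of $\lambda$. It is therefore asymptotic to a positive multiple of a rational power of $\lambda$; see [3]. By (2.4), common factors of $a$ and $b$ do not affect the power.

For fixed $\theta\neq0$, homogeneity and (2.4) give $\tilde a(\lambda\theta)\asymp\lambda^{\deg a-\operatorname{ord}_\theta a}$, and likewise for $b$. This proves the lower bounds. If $j:=\max_{\theta\neq0}\operatorname{ord}_\theta a$, then $\sum_{|\gamma|\le j}|\partial^\gamma a|$ has a positive minimum on the unit sphere. Hence $\tilde a(t)\ge\|t\|^{\deg a-j}/C$ for $\|t\|\ge1$, while $\tilde b(t)\le C\|t\|^{\deg b}$. ∎

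We call $\kappa$ the *exponent* of $\rho$. We also need the following theorem of Hörmander.

**LEMMA 2.5** ([7, Theorem 10.2.1]). *For each nonzero form $a$ on $L$ there is a distribution $E$ such that $a(\partial)E=\delta_0$ and $\sup_t\tilde a(t)|\widehat{\psi E}(t)|<\infty$ for every $\psi\in C_c^\infty(L)$.*

## 3. Inverse stability of the stochastic generalized equations

**ASSUMPTION 3.1.** *(a) The set $D$ in (1.2) is bounded and has more than one point, and $W$ has no zero column. (b) $X$ is compact and convex, $\Xi$ is compact with nonempty interior, and $\Xi\subset\operatorname{int}TX$.*

For nonempty $D$, boundedness is equivalent to complete recourse. Fix a representation (2.3) of $v=\sigma_D$, and let $\kappa_L\ge\dim L$ be the exponent of the symbol of $v_L$.

**THEOREM 3.2.** *Under Assumption 3.1 the following statements are true.*

*(i) For $P,Q\in\mathscr P(\Xi)$,*

$$\mathscr D(Q,P)=0\iff\mathscr H(Q,P)=0\iff P_L=Q_L\ \text{ for all }L\in\mathcal L.$$

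*(ii) For all $P,Q\in\mathscr P(\Xi)$ and $L\in\mathcal L$,*

$$\zeta_1(P_L,Q_L)\le C\,\mathscr D(Q,P)^{1/\kappa_L},\qquad \zeta_1(P_L,Q_L)\le C\,\mathscr V(Q,P)^{1/(\kappa_L+1)}.$$

*(iii) Both exponents are optimal at every $P\in\mathscr P(\Xi)$ which dominates a positive multiple of Lebesgue measure on some ball. More precisely, for each $L\in\mathcal L$ and $\epsilon\in(0,1]$ there is $Q\in\mathscr P(\Xi)$ with*

$$\zeta_1(P_L,Q_L)\ge\epsilon/C,\qquad\mathscr H(Q,P)\le C\epsilon^{\kappa_L},\qquad\mathscr V(Q,P)\le C\epsilon^{\kappa_L+1},$$

*where $C$ may depend on $P$ but not on $\epsilon$.*

*(iv) If a subspace $M$ is contained in no member of $\mathcal L$, then there are finitely supported $P,Q\in\mathscr P(\Xi)$ with $\mathscr H(Q,P)=0$ and $P_M\ne Q_M$.*

*In particular, $\mathcal L$ and the numbers $\kappa_L$ are uniquely determined by $D$.*

*Proof.* For a compactly supported real or complex measure $\mu$, let $u_\mu(z):=\int v(\xi-z)\,\mu(d\xi)$. The support function of $\mathbb E_P[\Gamma(x,\xi)]$ is $h\mapsto c^\top h+u_P'(Tx;Th)$. Expressing the deviation of convex sets through support functions, as in [12, section 3], we obtain

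$$\mathscr D(Q,P)=\sup_{x\in X,\ \|h\|\le1}u_{Q-P}'(Tx;Th).\tag{3.1}$$

We first isolate one term of (2.3). Fix $L\in\mathcal L$, write $\kappa=\kappa_L$, and let $a,b$ be given by Lemma 2.1 for $v_L$. For each other $L'\in\mathcal L$ choose $e_{L'}\in L'^\perp\setminus L^\perp$, which is possible because $L\not\subset L'$. Put

$$\beta(t):=b(\Pi_Lt)\prod_{L'\ne L}\langle e_{L'},t\rangle\quad(t\in\mathbb R^r),\qquad \alpha(t):=a(t)\prod_{L'\ne L}\langle e_{L'},t\rangle\quad(t\in L).$$

The form $\alpha$ is nonzero. The operator $\beta(\partial)$ annihilates $\ell$ and every $v_{L'}\circ\Pi_{L'}$ with $L'\ne L$. Hence, on $L\times L^\perp$,

$$\beta(\partial)v=\alpha(\partial)\delta_0\otimes1,\qquad\beta(\partial)u_\mu=(-1)^{\dim L+1}\,\alpha(\partial)\mu_L\otimes1.\tag{3.2}$$

Let $\tilde\alpha$ and $\tilde\beta$ be formed in $L$. Since $\alpha/\beta=a/b$ on $L$, they satisfy (2.5). Also, $\beta$ is a product of linear forms $\langle e,\cdot\rangle$, none of which vanishes identically on $L$. Therefore, even with derivatives taken in all of $\mathbb R^r$,

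$$\sum_\gamma|\partial^\gamma\beta(t)|\asymp\prod_e\big(1+|\langle e,t\rangle|\big)\asymp\tilde\beta(t),\qquad t\in L.\tag{3.3}$$

Part (ii). Let $\mu:=Q-P$, and let $O$ be any bounded open convex set containing $\Xi$. Denote by $d_0$ the oscillation and by $d_1$ the Lipschitz constant of $u_\mu$ on $O$. We show that

$$\zeta_1(P_L,Q_L)\le C\,d_s^{1/(\kappa+1-s)},\qquad s=0,1,\tag{3.4}$$

with $C$ depending also on $O$. This suffices: for $O=\operatorname{int}TX$ we have $d_0\le2\mathscr V(Q,P)$, and (3.1) gives $d_1\le C\mathscr D(Q,P)$ because $T$ is surjective.

Let $u$ be $u_\mu$ minus its value at some point of $O$. Choose $\chi\in C_c^\infty(O)$ with $\chi_L=1$ near $\Pi_L\Xi$. Such a function is obtained by taking a nonnegative cutoff which is positive on $\Xi$ and normalizing its fiber integrals near $\Pi_L\Xi$. Let $\nu:=\alpha(\partial)\mu_L$. Testing (3.2) with $\chi e^{-i\langle t,\cdot\rangle}$, $t\in L$, and using Leibniz's rule and (3.3), we get

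$$|\hat\nu(t)|=\Big|\int u\;\beta(-\partial)\big(\chi e^{-i\langle t,\cdot\rangle}\big)\,dz\Big|\le C\tilde\beta(t)\sum_{|\gamma|\le\deg\beta}|\widehat{f_\gamma}(t)|,\qquad f_\gamma:=(u\,\partial^\gamma\chi)_L.\tag{3.5}$$

The Sobolev norms of these functions satisfy $\|f_\gamma\|_{H^s(L)}\le Cd_s$ for $s=0,1$.

Let $\Pi_L\Xi$ lie in the ball of radius $R-2$ about the origin of $L$. Let $E$ be the fundamental solution of $\alpha(\partial)$ from Lemma 2.5, and let $\psi\in C_c^\infty(L)$ equal one near the ball of radius $2R$. Then $\mu_L=E*\nu$ coincides with $(\psi E)*\nu$ near the ball of radius $R$. For real smooth $g$ supported in that ball, Parseval's formula, (3.5), (2.5) and the Cauchy–Schwarz inequality give

$$\Big|\int g\,d\mu_L\Big|\le C\int_L\frac{|\hat g|\,|\hat\nu|}{\tilde\alpha}\,dt\le C\sum_\gamma\int_L(1+\|t\|)^{\kappa+1}|\hat g|\,|\widehat{f_\gamma}|\,dt\le Cd_s\|g\|_{H^{\kappa+1-s}}.\tag{3.6}$$

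Now let $g_0$ be 1-Lipschitz on $L$. Subtracting a constant and multiplying by a cutoff, we may assume, without changing $\int g_0\,d\mu_L$, that $g_0$ is $C$-Lipschitz and supported in the ball of radius $R-1$. Its mollification $g$ at scale $\epsilon\le1$ satisfies $\|g-g_0\|_\infty\le C\epsilon$. Since $\kappa\ge1$ and $\|g_0\|_{H^1}\le C$, it also satisfies $\|g\|_{H^{\kappa+1-s}}\le C\epsilon^{s-\kappa}$. By (3.6),

$$\zeta_1(P_L,Q_L)\le C(\epsilon+\epsilon^{s-\kappa}d_s).$$

For $0<d_s\le1$ take $\epsilon=d_s^{1/(\kappa+1-s)}$, and for $d_s=0$ let $\epsilon\downarrow0$. For $d_s>1$, (3.4) follows from the boundedness of $\Xi$.

Part (i). If $P_L=Q_L$ for all $L\in\mathcal L$, then $u_{Q-P}$ is constant by (2.3), so $\mathscr H(Q,P)=0$. If $\mathscr D(Q,P)=0$, the marginals agree by part (ii).

Part (iii). Fix a nonzero smooth function $\phi\ge0$ with compact support inside the given ball. Let $t\in L$ minimize $\tilde\alpha/\tilde\beta$ on the sphere $\|t\|=1/\epsilon$, and put

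$$f:=\tilde\beta(t)^{-1}\beta(\partial)\big(e^{i\langle t,\cdot\rangle}\phi\big).$$

Then $\int f=0$, and (3.3) shows that $|f|\le C$ and that $f_L$ is $(C/\epsilon)$-Lipschitz. By (3.2),

$$u_f=\pm\tilde\beta(t)^{-1}\Big(\alpha(\partial)\big(e^{i\langle t,\cdot\rangle}\phi_L\big)\Big)\circ\Pi_L.$$

The choice of $t$ therefore yields

$$\|u_f\|_\infty\le C\epsilon^{\kappa+1},\qquad\|\nabla u_f\|_\infty\le C\epsilon^\kappa.\tag{3.7}$$

On the other hand, $f_L=e^{i\langle t,\cdot\rangle}p_t(\partial)\phi_L$, where $p_t(y):=\beta(it+y)/\tilde\beta(t)$ for $y\in L$. By homogeneity and (2.4), the coefficient vector of $p_t$ has norm at least $1/C$. The linear map $p\mapsto p(\partial)\phi_L$ is injective, as one sees by taking Fourier transforms. Since the degree of $p_t$ is fixed, it follows that $\|f_L\|_{L^2}\ge1/C$.

Hence either the real or the imaginary part of $f$, call it $h$, satisfies $\int h_L^2\ge1/C$. For a small $\eta>0$ independent of $\epsilon$, the measure $Q:=P+\eta h$ belongs to $\mathscr P(\Xi)$. Using $h_L$ as a test function gives $\zeta_1(P_L,Q_L)\ge\epsilon/C$. The other two inequalities follow from (3.1) and (3.7).

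Part (iv). Choose $\xi_0\in\operatorname{int}\Xi$ and short vectors $e_L\in L^\perp\setminus M^\perp$, $L\in\mathcal L$. Let $\mu$ be the convolution of $\delta_{\xi_0}$ with all the measures $\delta_0-\delta_{e_L}$. It has total mass zero and finite support in $\Xi$, and $\mu_L=0$ for each $L\in\mathcal L$. The Fourier transform of $\mu_M$ is a product of nonzero analytic functions, so $\mu_M\ne0$. Take for $Q$ and $P$ the normalized positive and negative parts of $\mu$.

By (i) and (iv), $\mathcal L$ consists of the maximal subspaces on which $\mathscr H=0$ forces equal marginals. The exponents are then determined by (ii) and (iii). ∎

**COROLLARY 3.3.** *Under Assumption 3.1 the following are equivalent:*

*(a) $\mathscr H$ is a metric on $\mathscr P(\Xi)$;*

*(b) $\mathscr H$ separates the finitely supported measures in $\mathscr P(\Xi)$;*

*(c) $\rho_v\ne0$;*

*(d) there is no Minkowski identity $D+F_1+\dots+F_j=F_1'+\dots+F_l'$, with $j\ge0$, in which all $F_i$ and $F_i'$ are faces of $D$ of dimension less than $r$.*

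*Proof.* By Theorem 3.2, each of (a) and (b) is equivalent to $\mathcal L=\{\mathbb R^r\}$. By (2.3) and Lemma 2.2, so is (c). An identity as in (d) forces $\rho_v=0$ by Lemma 2.2. Conversely, if $\rho_v=0$, expanding the product in Lemma 2.2(b) and sorting the terms by sign produces such an identity. ∎

The theorem also gives a converse to the stability of solutions and optimal values. Let $S(P,c)$ be the solution set of (1.1) and $\vartheta(P,c)$ the corresponding optimal value.

**COROLLARY 3.4.** *Let Assumption 3.1 hold and let $P,Q\in\mathscr P(\Xi)$.*

*(i) $S(P,c)=S(Q,c)$ for all $c\in\mathbb R^n$ if and only if $P_L=Q_L$ for all $L\in\mathcal L$.*

*(ii) For $L\in\mathcal L$, $\ \zeta_1(P_L,Q_L)\le C\sup_c|\vartheta(P,c)-\vartheta(Q,c)|^{1/(\kappa_L+1)}$, and the exponent is optimal.*

*(iii) If $P$ has a bounded density and $L\in\mathcal L$, then $\zeta_1(P_L,Q_L)\le C\sup_c\mathbb D(S(Q,c),S(P,c))^{1/\kappa_L}$, with $C$ depending on $P$.*

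*Proof.* The function $c\mapsto-\vartheta(P,-c)$ is the convex conjugate of the restriction of $u_P\circ T$ to $X$, and its subdifferential is $S(P,-c)$. Conjugation preserves uniform distance, so $\sup_c|\vartheta(P,c)-\vartheta(Q,c)|=\mathscr V(Q,P)$. This proves (ii). The solution sets agree for all $c$ exactly when the conjugates differ by a constant, that is, when $u_{Q-P}$ is constant on $TX$. Thus (i) follows from (3.4) and (2.3).

For (iii), let $\eta:=\sup_c\mathbb D(S(Q,c),S(P,c))$, which we may assume to be small. The gradient $\nabla u_P$ is Lipschitz, because $\nabla v$ has locally bounded variation and $P$ has a bounded density with compact support. Take an open convex $O\supset\Xi$ with closure in $\operatorname{int}TX$. Let $u_Q$ be differentiable at $z=Tx\in O$, where $x\in X$, and put $c:=-T^\top\nabla u_Q(z)$. Then $x\in S(Q,c)$, so some $x'\in S(P,c)$ lies within $\eta$ of $x$. Since $Tx'\in\operatorname{int}TX$, optimality gives $\nabla u_P(Tx')=\nabla u_Q(z)$. Hence $\|\nabla u_{Q-P}(z)\|\le C\eta$, and (3.4) applies with $s=1$. ∎

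Next we determine how far a grid distribution can be reduced without any error.

**COROLLARY 3.5.** *Let Assumption 3.1 hold, let $W$ be rational, and put $k:=\max_{L\in\mathcal L}\dim L$. Let the support of $P$ be a grid $\xi_0+\tau\{1,\dots,N\}^r\subset\Xi$ with $\tau>0$. Among the finitely supported $Q\in\mathscr P(\Xi)$ with $\mathscr D(Q,P)=0$, the least number of atoms lies between $N^k$ and $CN^k$.*

*Proof.* Each $L\in\mathcal L$ is the direction space of a face and so has an integer basis. Thus $P_L$ has at most $CN^{\dim L}$ atoms. It has at least $N^{\dim L}$, because $\Pi_L$ is injective on some coordinate subspace of dimension $\dim L$. Theorem 3.2(i) gives the lower bound. For measures $Q$ on the grid, the conditions $Q_L=P_L$ are at most $CN^k$ linear equations, and a basic nonnegative solution gives the upper bound. ∎

**REMARK 3.6.** If $\operatorname{int}\Xi\not\subset TX$, then $\mathscr H$ is never a metric. Take a nonzero smooth $\phi$ with compact support in $\operatorname{int}\Xi\setminus TX$, and let $\mu:=b(\partial)\phi$, with $a,b$ from (2.1) for $v$. Then $u_\mu=\pm a(\partial)\phi$ vanishes near $TX$. The normalized positive and negative parts of $\mu$ are therefore at $\mathscr H$-distance zero.

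**REMARK 3.7.** The upper bound $\mathscr D\le C\zeta_3$ stated in [12, Proposition 4.7] does not hold for all measures. For $v=|\cdot|$, $T=1$ and $X=[-2,2]$, we have $\mathscr D(\delta_\epsilon,\delta_0)=2$ for all $\epsilon\in(0,1]$. If $P$ has a bounded density, however, then

$$\mathscr H(Q,P)\le C\sum_{L\in\mathcal L}\zeta_1(P_L,Q_L)^{1/2}.$$

To see this, couple $y\sim P_L$ and $y'\sim Q_L$ optimally, and fix $z\in L$. The directional derivatives of $v_L$ at $y-z$ and $y'-z$ agree unless $\|y-y'\|\ge\epsilon$ or $y-z$ lies within $\epsilon$ of one of finitely many fixed hyperplanes. This event has probability at most $\zeta_1(P_L,Q_L)/\epsilon+C\epsilon$. Now optimize over $\epsilon$ and use (2.3) and (3.1). At such $P$, convergence in $\mathscr H$ is thus equivalent to weak convergence of the marginals on $\mathcal L$.

## 4. Particular recourse structures

Assumption 3.1 is in force from now on. When $\mathscr H$ is a metric we write $\kappa:=\kappa_{\mathbb R^r}$.

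### 4.1. General position, symmetry and two rows

The comparison of opposite faces in the next proof is the idea behind Hadwiger's translation invariants [5]. Parity and central symmetry play similar roles in [2, 4].

**PROPOSITION 4.1.** *Let $D$ have nonempty interior.*

*(i) If every $r$ columns of $W$ are linearly independent, then $\mathscr H$ is a metric.*

*(ii) If $D$ is centrally symmetric, then every $L\in\mathcal L$ has odd dimension. In particular, $\mathscr H$ is then not a metric for even $r$.*

*(iii) If $r=2$, then $\mathscr H$ is a metric if and only if $D$ is not centrally symmetric. In that case $\kappa=2+\max_{\theta\ne0}\operatorname{ord}_\theta a$, where $\rho_v=a/b$ in lowest terms.*

*Proof.* Part (i). Say that a polytope *splits* if its support function is a linear combination of support functions of polytopes of smaller dimension. A face $F$ of $D$ of dimension $k\ge2$ has no two parallel facets, since these would produce $r-k+2\le r$ dependent columns.

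Suppose that $F$ splits. Restrict the splitting identity to the direction space of $F$. Let $w$ be the outer normal, in that space, of a facet of $F$, and apply $\Lambda_w-\Lambda_{-w}$. For a polytope $G$ of dimension less than $k$, either $G^w=G^{-w}$ or both faces have dimension less than $k-1$. Also $\dim F^{-w}<k-1$. Hence the facet $F^w$ splits.

If $D$ split, we would in this way reach a segment which splits. That is impossible, because the support function of a segment is not linear. Thus $\rho_v\ne0$.

Part (ii). Up to a linear function, $v$ is even. The two sides of the first identity in (3.2) are nonzero and have parities $(-1)^{\deg\beta}$ and $(-1)^{\deg\alpha}$. Hence $\deg\beta-\deg\alpha=\dim L+1$ is even.

Part (iii). Let the edges $e$ of $D$ have lengths $|e|$ and outer unit normals $n_e$. The Laplacian of $v$ is $\sum_e|e|\lambda_e$, where $\lambda_e$ is length measure on the ray $\mathbb R_+n_e$. Since $\partial_{n_e}\lambda_e=\delta_0$,

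$$\rho_v(t)=\|t\|^{-2}\sum_e\frac{|e|}{\langle n_e,t\rangle}.$$

This vanishes exactly when the edges form opposite pairs of equal length, that is, when $D$ is centrally symmetric. Coprime forms in two variables have no common zero except the origin, so (2.6) gives $\kappa$. ∎

Quadrilaterals already show three kinds of behavior. For a parallelogram, $\mathscr H$ is not a metric. With exactly one pair of parallel sides, the reduced denominator has degree three and $\kappa=2$. With no parallel sides, the reduced numerator is linear and $\kappa=3$.

### 4.2. A substitution model

Consider $r$ products with unit costs for shortage and surplus, and one-way substitution between consecutive products at cost $\tau>0$. Thus $W=(I,-I,e_1-e_2,\dots,e_{r-1}-e_r)$, where the $e_i$ are the coordinate vectors. After adding $i\tau$ to the $i$th coordinate, $D$ becomes

$$\{\pi:\ \pi_1\le\dots\le\pi_r,\ |\pi_i-i\tau|\le1\text{ for all }i\}.$$

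For $\theta\in\mathbb R$ let $J(\theta):=\{i:|\theta-i\tau|<1\}$. Let $\Delta_J$ be the simplex of vectors which vanish outside $J$ and are nondecreasing on $J$ with entries in $[0,1]$.

For a feasible $\pi$, the vector $(\mathbf 1_{\{\pi_i>\theta\}})_i$ is nondecreasing, and for almost every $\theta$ its entries outside $J(\theta)$ do not depend on $\pi$. Conversely, completing a measurable selection of $\Delta_{J(\theta)}$ by these fixed entries and integrating over the levels $\theta$ yields a feasible point. Hence $D$ is a translate of the finite Minkowski sum $\int\Delta_{J(\theta)}\,d\theta$.

The maximal index sets with positive weight are the blocks of

$$k=\min\{r,\lceil2/\tau\rceil\}$$

consecutive products. By Lemma 2.1 and Proposition 4.1(i), the symbol of a simplex has a nonzero constant numerator. Therefore $\mathscr D$ detects exactly the joint distributions of $k$ consecutive demands, each with the optimal Hölder exponent $1/k$. In particular, $\mathscr H$ is a metric if and only if $(r-1)\tau<2$.

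## 5. The range of the exponent

We first show that the numerator of a symbol can be any form.

**LEMMA 5.1.** *Let $r\ge2$ and let $a$ be a nonzero form of degree $d$ on $\mathbb R^r$. Let $b$ be a product of $d+r+1$ linear forms, every $r$ of which are independent. Then $a/b=\rho_v$ for some $(W,q)$ satisfying Assumption 3.1(a).*

*Proof.* Write $b=\prod_j\ell_j$. The products of $i$ distinct factors span the forms of degree $i$ for each $i\le d$. This follows by induction, since the factors not used in such a product span the linear forms. Hence $a/b$ is a linear combination of the functions $1/\prod_{j\in S}\ell_j$ with $|S|=r+1$.

After suitable changes of sign, the forms $\ell_j$, $j\in S$, are the outer facet normals of a simplex. By Lemma 2.1 and Proposition 4.1(i), its symbol is a nonzero multiple of $1/\prod_{j\in S}\ell_j$. Thus $a/b=\rho_\varphi$ for some $\varphi\in\mathcal S(\mathbb R^r)$.

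The function $\varphi$ is linear on the chambers of an arrangement of hyperplanes $n_i^\perp$. For large $C$, the function $v:=\varphi+C\sum_i|\langle n_i,\cdot\rangle|$ is convex across every wall, and so it is the support function of a polytope $D$. The added terms have symbol zero because $r\ge2$. Since $\rho_v\ne0$, $D$ has nonempty interior. Its facet inequalities define $(W,q)$. ∎

**THEOREM 5.2.** *Consider data which satisfy Assumption 3.1 and for which $\mathscr H$ is a metric.*

*(i) The exponent is rational and $r\le\kappa\le m-1$.*

*(ii) For every integer $k\ge2$, with $r=k^2$ and $m=r+k$, we have $\kappa=m-1$ on a nonempty open set of data $(W,q)$.*

*(iii) Let $m$ be unrestricted. For $r=2$, the values of $\kappa$ are exactly the integers $\kappa\ge2$. For each $r\ge3$, they include $r$ and every rational number $\kappa\ge r+1$.*

*Proof.* Part (i). Since $D$ has nonempty interior, Lemma 2.1 applies with the columns of $W$. Thus $\deg a=m-r-1$, and (2.6) gives the bounds.

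Part (ii). Let $W^0$ be block diagonal with $k$ blocks $(I_k,-\mathbf 1)$, whose column sets are $G_1,\dots,G_k$, and let $q^0=\mathbf 1$. The dual polytope is a product of $k$ simplices. Take $(W,q)$ near $(W^0,q^0)$ with every $r$ columns independent. These data form a nonempty open set, on which $\rho_v\ne0$ by Proposition 4.1(i). The optimal bases are those which omit one column $j_i$ from each $G_i$.

Choose an $m\times k$ matrix $K$ whose columns span $\ker W$ and whose row $K_j$ is near $e_i\in\mathbb R^k$ for $j\in G_i$. Complementary minors of $W$ and $K$ are proportional in absolute value, so

$$|\det W_B|=\eta\det(K_{j_1},\dots,K_{j_k})$$

with a common $\eta>0$. Put $M_i(t):=\sum_{j\in G_i}\ell_j(t)K_j$ and $N_i:=\sum_{j\in G_i}q_jK_j$. With $b=\prod_j\ell_j$, formula (2.2) and multilinearity give

$$a=\eta\det(M_1,\dots,M_k)\sum_{j=1}^m\frac{q_j}{\ell_j}-\eta\sum_{i=1}^k\det(M_1,\dots,M_{i-1},N_i,M_{i+1},\dots,M_k).$$

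The first term vanishes because $\sum_iM_i(t)=K^\top W^\top t=0$.

Every $k$ rows of $K$ are independent. Hence the $k+1$ rows in each block satisfy a relation $\sum_{j\in G_i}\lambda_jK_j=0$ with all $\lambda_j\ne0$. Then $K^\top\lambda=0$, so $\lambda=W^\top\theta$ for some $\theta\neq0$. At this point $b(\theta)\ne0$ and all $M_i(\theta)=0$, whence $\operatorname{ord}_\theta a\ge k-1$. By (2.6), $\kappa\ge r+k-1=m-1$.

Part (iii). A simplex gives $\kappa=r$. For $r=2$, combine Proposition 4.1(iii) with Lemma 5.1, taking $a=t_1^j$ and $b$ coprime to $a$.

Let $r\ge3$. Every rational number not less than $r+1$ can be written as $r+j+2-k/l$ with integers $j\ge0$ and $1\le k\le l$. Define the forms

$$g(t):=t_1\|t\|^{2k}-t_2^kt_3^{k+1},\qquad a(t):=g(t)^j\big(g(t)^2\|t\|^{2l}+t_2^{2l}\|t\|^{4k+2}\big).$$

Choose $b$ as in Lemma 5.1, with one factor equal to $t_1$ and all other factors nonzero at $e_3$. We compute the exponent of $a/b$.

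For a unit vector $\theta$ and small $\epsilon>0$, write $[f]:=\max_{\|s\|\le\epsilon}|f(\theta+s)|$. By homogeneity,

$$\tilde a(\theta/\epsilon)/\tilde b(\theta/\epsilon)=\epsilon^{r+1}[a]/[b].$$

Put $Y:=|g(\theta)|+\epsilon$ and $Z:=Y+|\theta_2|^l$. Since $\partial_1g(t)\ge\|t\|^{2k}$, we have $[g]\asymp Y$ uniformly in $\theta$. The last factor of $a$ is a sum of two nonnegative terms, so (2.4) gives $[a]\asymp Y^jZ^2$. Moreover $|\theta_1|\le|g(\theta)|+|\theta_2|^k$, and $Z$ is bounded. Therefore

$$[b]\le C(|\theta_1|+\epsilon)\le C(Y+|\theta_2|^k)\le CZ^{k/l}.$$

As $Z\ge Y\ge\epsilon$, we obtain $[a]/[b]\ge\epsilon^{j+2-k/l}/C$ for every $\theta$.

For the reverse inequality, use the implicit function theorem to choose a unit vector $\theta$ near $e_3$ with $\theta_2=\epsilon^{1/l}$ and $g(\theta)=0$. Then $Y\asymp Z\asymp\epsilon$ and $[b]\asymp\theta_1\asymp\epsilon^{k/l}$, so $[a]/[b]\asymp\epsilon^{j+2-k/l}$. By (2.5), $\kappa=r+j+2-k/l$. ∎

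The fractional exponents arise where real zeros of the symbol approach its poles. We have not determined which values strictly between $r$ and $r+1$ occur when $r\ge3$.

## REFERENCES

[1] A. BARVINOK, *Integer Points in Polyhedra*, European Mathematical Society, Zürich, 2008.

[2] T. BAUMBACH, A. FREYER, J. WEIGERT AND M. WINTER, *The canonical form, scissors congruence and adjoint degrees of polytopes*, arXiv preprint, 2025.

[3] J. BOCHNAK, M. COSTE AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] E. A. GORIN AND A. L. KOLDOBSKII, *On potentials of measures in Banach spaces*, Sibirsk. Mat. Zh., 28 (1987), pp. 65-80.

[5] H. HADWIGER, *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie*, Springer, Berlin, 1957.

[6] R. HENRION AND W. RÖMISCH, *Problem-based optimal scenario generation and reduction in stochastic programming*, Math. Program., 191 (2022), pp. 183-205.

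[7] L. HÖRMANDER, *The Analysis of Linear Partial Differential Operators II*, Springer, Berlin, 1983.

[8] V. I. KOLTCHINSKII, *M-estimation, convexity and quantiles*, Ann. Statist., 25 (1997), pp. 435-477.

[9] D. KONEN, *PDE characterization of geometric distribution functions and quantiles*, Bernoulli, 31 (2025).

[10] C. KOUTSCHAN, A. PONOMARCHUK AND J. SCHICHO, *Representing piecewise-linear functions by functions with minimal arity*, arXiv preprint, 2024.

[11] T. LE, *Graphical stability of set-valued integrals under measure perturbations*, arXiv:2607.19035, 2026.

[12] Y. LIU, W. RÖMISCH AND H. XU, *Quantitative stability analysis of stochastic generalized equations*, SIAM J. Optim., 24 (2014), pp. 467-497.

[13] S. T. RACHEV AND W. RÖMISCH, *Quantitative stability in stochastic programming: The method of probability metrics*, Math. Oper. Res., 27 (2002), pp. 792-818.

[14] L. TIAN AND J. O. ROYSET, *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

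[15] T. VAYER AND R. GRIBONVAL, *Controlling Wasserstein distances by kernel norms with application to compressive statistical learning*, J. Mach. Learn. Res., 24 (2023).

[16] R. J.-B. WETS, *Solving stochastic programs with simple recourse*, Stochastics, 10 (1983), pp. 219-242.
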